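\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=1.5in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\hgamma}{\hat{\gamma}}
\newcommand{\htau}{\hat{\tau}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}

\title{Elementary Asymptotics for \\ Optimized Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inference with optimized regression discontinuity designs rests on a theorem of Imbens and Wager:
if no observation carries a dominant weight, then the minimax linear estimator is asymptotically
Gaussian and its conditional variance tends to zero. Their argument obtains the first claim by
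passing to auxiliary weights and invoking Lyapunov's central limit theorem, and does not address
the second. In this paper, we prove both claims in about a page, using Taylor's formula and the
parallelogram law, and without citing any central limit theorem. Lindeberg's replacement argument,
applied directly to the optimized weights, gives a finite-sample normal approximation. Averaging the
optimal weights for two sample sizes shows that the variance is at most twice the amount by which
the minimax risk has yet to fall, so that it vanishes almost surely. The proof covers discrete,
continuous and multivariate running variables, and does not require point identification.
\end{abstract}

\section{Introduction}

In a regression discontinuity design, treatment is determined by whether a running variable falls
in a known region, and causal effects are learned from units near the edge of that region
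\citep*{thistlethwaite1960,hahn2001}. Building on the theory of minimax linear estimation
\citep{donoho1994,armstrong2018}, \citet{imbens2019} estimate such an effect by a weighted sum of
outcomes, with weights that minimize the worst-case mean-squared error under a curvature bound.
Their main result, Theorem 1, asserts that this estimator is asymptotically Gaussian and that its
conditional variance vanishes.\footnote{All references to the numbering and proofs of
\citet{imbens2019} are to the arXiv version dated June 2018.}

This paper gives a short and self-contained proof of that theorem. Each of its two assertions
follows from one inequality that holds for a fixed realization of the running variables, so the
randomness of the weights needs no separate treatment. We first describe the estimator and earlier
work. Section \ref{sec:theory} states the theorem and compares the proofs, and the appendix
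contains the whole argument.

\subsection{Optimized Weights and Minimax Risk}
\label{sec:setup}

Let $(X_1, Y_1), (X_2, Y_2), \ldots$ be independent pairs in $\RR^k \times \RR$, not necessarily
identically distributed, of which we observe the first $n$. For a treatment region
$\acal \subset \RR^k$, put $W_i = 1(\{X_i \in \acal\})$ and write
\begin{equation*}
Y_i = \mu_{W_i}(X_i) + \varepsilon_i, \qquad \EE[\varepsilon_i \mid X_i] = 0, \qquad
\sigma_i^2 = \EE[\varepsilon_i^2 \mid X_i].
\end{equation*}
The target is $\tau(c) = \mu_1(c) - \mu_0(c)$ at a point $c \in \RR^k$. Given a curvature bound $B$,
a weighted sum $\sum_i \gamma_i Y_i$ has conditional variance and worst-case conditional bias
\begin{equation*}
\begin{split}
s^2(\gamma) &= \sum_i \gamma_i^2 \sigma_i^2, \\
I(\gamma) &= \sup \Big\{ \sum_i \gamma_i \nu_{W_i}(X_i) - \nu_1(c) + \nu_0(c) :
\lVert \nabla^2 \nu_w(x) \rVert \leq B \text{ for all } w, \, x \Big\},
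\end{split}
\end{equation*}
where $\lVert \cdot \rVert$ is the operator norm. The estimator is
\begin{equation}
\label{eq:estimator}
\htau = \sum_{i=1}^n \hgamma_i Y_i, \qquad
\hgamma = \hgamma^{(n)} = \operatorname*{argmin}_{\gamma \in \RR^n} \big\{ s^2(\gamma) + I^2(\gamma) \big\},
\end{equation}
and we call the minimum value $R_n$ the minimax risk. This covers both the univariate estimator (4)
and the multivariate estimator (5) of \citet{imbens2019}.

As a supremum of affine functions, $I$ is convex and lower semicontinuous. Taking
$\nu_0 = \nu_1 = 0$ shows that $I \geq 0$, so $I^2$ is convex too, and taking constant functions
shows that $I(0) = \infty$. Hence, when $R_n < \infty$, the minimizer in \eqref{eq:estimator} exists,
is unique and is nonzero. We measure the share of its largest weight by
\begin{equation*}
\rho_n = \max_{1 \leq i \leq n} \hgamma_i^2 \, \Big/ \, \sum_{i=1}^n \hgamma_i^2 \ \in (0, 1].
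\end{equation*}
When $R_n = \infty$, for instance because nobody in the sample is treated, the estimator is
undefined. We then set $\rho_n = 1$ and give all other statistics arbitrary values.

\subsection{Related Work}
\label{sec:literature}

The closest argument is that of \citet{imbens2019}. They bound Lyapunov's ratio by a multiple of a
power of $\rho_n$, an estimate that we reuse and derive in \eqref{eq:moments}. As this bound is
random, they next choose a deterministic null sequence that dominates the ratio with high
probability, replace the weights by constants whenever it does not, apply Lyapunov's theorem to the
modified sum, and transfer the limit back to $\htau$.

Other treatments also proceed by checking the conditions of a central limit theorem.
\citet{armstrong2021} do so for optimal weights under unconfoundedness, and \citet{noack2024} for
local linear weights. \citet*{noack2026} establish normality with clustered data under high-level
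conditions that allow for optimized weights. General conditional limit theorems are available
\citep{bulinski2016}. One can also quote the Berry--Esseen inequality, as \citet{zou2026} do for
bias-aware intervals in meta-analysis; this would improve the exponent in our bound
\eqref{eq:kolmogorov}, but relies on a deeper result than the one being proved.

More detailed asymptotics for minimax linear estimators are known under further assumptions, such as
a positive density at the threshold \citep*{ghosh2025}, or a square-integrable Riesz representer
together with Donsker conditions \citep{kong2025}. We know of no earlier proof that the variance
vanishes under the hypotheses of Theorem \ref{theo:main} alone.

Both of our tools are classical. Replacing summands one at a time by Gaussian variables is due to
\citet{lindeberg1922}; see \citet{trotter1959} and \citet{chin2021} for elementary accounts.
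Comparing two near-minimizers with their midpoint is the usual way to prove the projection theorem
in Hilbert space \citep[Theorem 4.10]{rudin1987}. The resulting inequality is a relative of the
identity of \citet{hausman1978} for the variance of the difference between an efficient and an
inefficient estimator.

\section{Formal Considerations}
\label{sec:theory}

\subsection{Gaussian Limits and Vanishing Variance}

The following is Theorem 1 of \citet{imbens2019}, with the variance converging almost surely
rather than only in probability.\footnote{We correct two slips of notation. Their moment condition
is printed without the absolute value that Lyapunov's condition requires. Also, their display (11)
omits $\tau(c)$ from the numerator, whereas their proof centers $\htau$ at its conditional mean
$\tau(c) + b(\hgamma)$, as we do.}

\begin{theo}
\label{theo:main}
In the setting of Section \ref{sec:setup}, let $q > 2$, $C < \infty$ and $\sigma_{\min} > 0$ be
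constants such that $\EE[|\varepsilon_i|^q \mid X_i] \leq C$ and $\sigma_i \geq \sigma_{\min}$ for
every $i$. If $\rho_n \rightarrow_p 0$, then
\begin{equation*}
T_n := \frac{\htau - \tau(c) - b(\hgamma)}{s(\hgamma)} \Rightarrow \mathcal{N}(0, 1), \quad
\text{where} \quad b(\hgamma) = \sum_{i=1}^n \hgamma_i \mu_{W_i}(X_i) - \tau(c),
\end{equation*}
and $s^2(\hgamma) \rightarrow 0$ almost surely.
\end{theo}

Write $\PP_X$ and $\EE_X$ for probability and expectation given $X_1, \ldots, X_n$, and $\Phi$ for
the standard normal distribution function. The proof establishes that, almost surely,
\begin{align}
\label{eq:kolmogorov}
\sup_z \big| \PP_X[T_n \leq z] - \Phi(z) \big| &\leq K \rho_n^{\kappa}, \\
\label{eq:variance}
s^2\big(\hgamma^{(n)}\big) &\leq 2 \, (R_n - R_\infty) \quad \text{whenever } R_n < \infty.
\end{align}
Here $\kappa = (\min\{q, 3\} - 2)/8$, the constant $K \geq 1$ depends only on
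$(q, C, \sigma_{\min})$, and $R_\infty$ is the limit of the nonincreasing sequence $R_n$.

The obvious bound $s^2(\hgamma) \leq R_n$ would not suffice in place of \eqref{eq:variance}. With a
discrete running variable, $\tau(c)$ is typically only partially identified \citep{kolesar2018}, and
then $R_\infty > 0$. Inequality \eqref{eq:variance} shows that this limiting risk consists entirely
of squared bias.

The bound \eqref{eq:kolmogorov} also gives the uniform coverage property that \citet{imbens2019}
draw from their theorem. Let $l_\alpha$ be the least $l$ such that
$\PP_X[|b + s(\hgamma) Z| \leq l] \geq 1 - \alpha$ for all $|b| \leq I(\hgamma)$, where $Z$ is an
independent standard normal variable. If $\mu_0$ and $\mu_1$ obey the curvature bound, then so do
their negatives, and hence $|b(\hgamma)| \leq I(\hgamma)$. The event
$|\htau - \tau(c)| \leq l_\alpha$ reads $|b(\hgamma) + s(\hgamma) T_n| \leq l_\alpha$, which places
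$T_n$ in an interval determined by the $X_i$. Applying \eqref{eq:kolmogorov} at its two ends, we get
\begin{equation*}
\PP\big[ |\htau - \tau(c)| \leq l_\alpha \big] \geq 1 - \alpha - 2 K \, \EE[\rho_n^\kappa].
\end{equation*}
The last term tends to zero and does not involve $\mu_0$ or $\mu_1$.

\subsection{Comparison with the Original Argument}

We compare proofs together with the results they invoke. The shortest proof of Lyapunov's theorem
from first principles that we know is Lindeberg's. With that proof substituted in, the original
argument contains each step of our derivation of the Gaussian limit, and in addition the
deterministic null sequence, the modified weights, the conditional use of a limit theorem, and the
transfer back to $\htau$. These steps disappear once the replacement argument is used as an
inequality at fixed $n$, because an inequality can be integrated over the $X_i$. We also need no
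truncation, characteristic functions or continuity theorem.

This half of the proof is a direct use of a classical method, and we claim no new central limit
theorem. A reader who takes Lyapunov's theorem for granted will find the original reduction no
longer than our argument. The part we believe to be new is the variance bound \eqref{eq:variance},
which proves the remaining assertion in a few lines, without describing the optimal weights or the
distribution of the running variable.

\section{Discussion}

We have derived the asymptotics of optimized designs from two elementary inequalities, of which only
the second uses the optimality of the weights. We close with three remarks on their scope. The
examples use two facts about \eqref{eq:estimator}: $I(\gamma)$ is finite exactly when $\gamma$ is
unbiased for all affine $\nu_0$ and $\nu_1$; and, by uniqueness, units with the same
$(X_i, \sigma_i)$ receive the same weight.

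\paragraph{Weighted treatment effects}

The proof uses only that the penalty $I^2$ is determined by the $X_i$, is nonnegative, convex and
lower semicontinuous, is infinite at zero, and is unchanged when units with zero weight are appended.
The penalty defining the weighted estimator (6) of \citet{imbens2019} has these properties, once we
set it to $+\infty$ off the constraint set $\sum_i \gamma_i W_i = 1$. So Theorem \ref{theo:main} also
holds for that estimator, centered at its conditional mean.

\paragraph{Designs that change with the sample size}

The bound \eqref{eq:kolmogorov} concerns a single $n$, so the Gaussian limit holds for arbitrary
triangular arrays. If each row is drawn independently from one fixed population, it has the law of
an initial segment of a single sequence, so the variance still vanishes in probability. For general
arrays, however, the variance claim is false. Take $k = 1$, $c = 0$, $\acal = [0, \infty)$, standard
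normal errors, and $n = 4m$ with $m$ units at each of $\pm 1$ and $\pm(1 + 1/m)$. Finite bias forces
total weights $m + 1$ at $1$ and $-m$ at $1 + 1/m$, and their negatives at the mirror points. Thus
$\rho_n \leq 1/m$, while $s^2(\hgamma) \geq 4m$.

\paragraph{Limits to further simplification}

Theorem \ref{theo:main} contains the classical central limit theorem under a $q$-th moment
condition, so every proof of it must establish or quote at least that much. Indeed, take $k = 2$,
$c = 0$ and $\acal = \{x : x_1 x_2 > 0\}$, and let $X_i$ cycle through the four points
$(\pm 1, \pm 1)$. Put $Y_i = (2 W_i - 1) V_i$, where the $V_i$ are independent copies of a variable
with mean zero, variance one and a finite $q$-th absolute moment. Then
$\rho_n \leq 1/\lfloor n/4 \rfloor$ for $n \geq 4$, and $T_n = n^{-1/2} \sum_{i \leq n} V_i$ whenever
$4$ divides $n$.

\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{theo:main}}

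\paragraph{The Gaussian limit}

By Jensen's inequality we may assume that $q \leq 3$, replacing $(q, C)$ by $(3, C^{3/q})$ if
necessary. It suffices to prove \eqref{eq:kolmogorov} and take expectations, since
$\EE[\rho_n^\kappa] \rightarrow 0$ by bounded convergence. That bound is trivial when $\rho_n = 1$,
so we condition on $X_1, \ldots, X_n$ with $R_n < \infty$, and put
$h = \rho_n^{(q-2)/8} \in (0, 1]$.

Let $Z_1, \ldots, Z_n$ be standard normal, independent of each other and of the data, and set
$\xi_i = \hgamma_i \varepsilon_i / s(\hgamma)$ and $\zeta_i = \hgamma_i \sigma_i Z_i / s(\hgamma)$.
Under $\PP_X$, these $2n$ variables are independent and centered, $\xi_i$ and $\zeta_i$ have the same
variance, $\sum_i \xi_i = T_n$, and $Z := \sum_i \zeta_i$ is standard normal. Since
$\sigma_i^q \leq C$ and $\EE |Z_i|^q \leq 2$,
\begin{equation}
\label{eq:moments}
\sum_{i=1}^n \EE_X\big[ |\xi_i|^q + |\zeta_i|^q \big]
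\leq \frac{3C \sum_i |\hgamma_i|^q}{\sigma_{\min}^q \big(\sum_i \hgamma_i^2\big)^{q/2}}
\leq \frac{3C}{\sigma_{\min}^q} \, \rho_n^{(q-2)/2} = \frac{3C}{\sigma_{\min}^q} \, h^4.
\end{equation}

Fix a smooth $g : \RR \rightarrow [0, 1]$ that equals $1$ on $(-\infty, 0]$ and $0$ on
$[1, \infty)$, and let $L$ bound $|g''|$ and $|g'''|$. For $f_z(x) = g((x - z)/h)$, Taylor's formula
gives
\begin{equation*}
\big| f_z(u + v) - f_z(u) - f_z'(u) v - \tfrac12 f_z''(u) v^2 \big|
\leq L h^{-3} \min\{v^2, |v|^3\} \leq L h^{-3} |v|^q.
\end{equation*}
With $U_i = \sum_{j < i} \xi_j + \sum_{j > i} \zeta_j$, we have the telescoping sum
\begin{equation*}
f_z(T_n) - f_z(Z) = \sum_{i=1}^n \big( f_z(U_i + \xi_i) - f_z(U_i + \zeta_i) \big).
\end{equation*}
Expand the $i$-th summand around $U_i$ and apply $\EE_X$. The terms of order at most two cancel,
because $\xi_i$ and $\zeta_i$ are independent of $U_i$ and share their first two moments. By
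\eqref{eq:moments}, what remains is
\begin{equation*}
\big| \EE_X f_z(T_n) - \EE_X f_z(Z) \big| \leq D h, \qquad D = 3LC/\sigma_{\min}^q.
\end{equation*}
As $f_{z-h}(x) \leq 1(\{x \leq z\}) \leq f_z(x)$ for all $x$ and $z$, it follows that
\begin{equation*}
\Phi(z - h) - D h \leq \PP_X[T_n \leq z] \leq \Phi(z + h) + D h.
\end{equation*}
Since $\Phi$ is $1$-Lipschitz, this proves \eqref{eq:kolmogorov} with $K = 1 + D$.

\paragraph{The variance}

Choose a subsequence along which $\rho_n \rightarrow 0$ almost surely, and fix a realization of
$X_1, X_2, \ldots$ for which this convergence holds. Padding $\gamma$ with zeros changes neither
$s(\gamma)$ nor $I(\gamma)$, so the full sequence $R_n$ is nonincreasing. It is finite as soon as
some $\rho_n < 1$, and hence has a finite limit $R_\infty \geq 0$.

Let $m \leq n$ with $R_m < \infty$. The midpoint of $\hgamma^{(n)}$ and the padded vector
$\hgamma^{(m)}$ is a candidate in \eqref{eq:estimator} at sample size $n$. The parallelogram law for
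$s^2$ and the convexity of $I^2$ therefore give
\begin{equation*}
R_n \leq \tfrac12 (R_m + R_n) - \tfrac14 \, s^2\big(\hgamma^{(m)} - \hgamma^{(n)}\big).
\end{equation*}
Rearranging and keeping only the first $m$ coordinates,
\begin{equation*}
\sum_{i=1}^m \sigma_i^2 \big( \hgamma_i^{(m)} - \hgamma_i^{(n)} \big)^2 \leq 2 \, (R_m - R_n).
\end{equation*}
Now hold $m$ fixed and let $n \rightarrow \infty$ along the subsequence. Each $\hgamma_i^{(n)}$ tends
to zero, since its square is at most
$\rho_n \, s^2(\hgamma^{(n)}) / \sigma_{\min}^2 \leq \rho_n R_m / \sigma_{\min}^2$. We are left with
$s^2(\hgamma^{(m)}) \leq 2 (R_m - R_\infty)$. This is \eqref{eq:variance}, and its right-hand side
tends to zero as $m \rightarrow \infty$. \qed

\end{document}
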